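# HOW FAR TRAINING CAN GO IN A FIXED SVD SUBSPACE OF GLOBAL UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning in Streaming Subspace (FLSS) projects model updates onto the top $R$ singular vectors of a matrix of global updates. Its convergence proof assumes that the expected update lies in this subspace. We remove that assumption and determine the worst-case loss reachable in one fixed subspace. We work in the setting without noise or client drift: full participation, one exact local step of size $1/(2L)$, an $L$-smooth convex objective and unrestricted dimension. Gaps are measured in units of $L\|\mathbf w_0-\mathbf w^*\|^2$.

If training restarts in the SVD subspace of $n$ updates, the worst-case gap is $\Theta(1/n+R^{-3/2})$. We extend this law to every sampling window and every starting round in that window. The best reweighting of the updates that is fixed in advance improves the restart gap to $\Theta(1/n+(\log(eR)/R)^2)$. On quadratics, when training continues from round $n$, the last $R$ updates are exactly minimax optimal among all reweighted SVD subspaces, with gap $\Theta(1/(nR))$. All lower bounds use identical strongly convex clients in dimension at most $R+3$.

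---

FLSS (Anonymous, n.d.; see also Zhang et al., 2026) is motivated by the fast decay of the singular values of the global updates. It measures the quality of a subspace by the discarded share $\rho_R$ of the squared singular values. Its convergence theorem, however, rests on Assumption 3.4.4, which says that projection leaves the expected update unchanged. This paper asks how much the SVD guarantees by itself, and how much a better weighting of the updates could add. It is organized as follows:

- Section A: Earlier work and the ideas that we borrow.
- Section B: An overview of the bounds and of the hard instance.
- Section C: Formal statements, followed by their proofs.
- Section D: Consequences for FLSS and the scope of the results.

## A RELATED WORK

### A.1 FEDERATED LEARNING WITH LOW-RANK UPDATES

**Methods.** FedAvg (McMahan et al., 2017) transmits a full model update in every round. LBGM (Azam et al., 2021) reduces this cost by reusing earlier gradient directions. FLSS takes an SVD of the early global updates, transmits $R$ coefficients in most later rounds, and refreshes its basis periodically. Its theory concerns the projected rounds in a given subspace, which is also our subject.

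**Negative results.** He et al. (2024) show that gradient noise can prevent SVD-projected training from converging. Liu (2026) gives an example in which client-specific projections stall. Our examples have exact gradients and a shared subspace, and the SVD may even see future updates.

### A.2 SUBSPACES EXTRACTED FROM TRAJECTORIES

**Low-dimensional training.** Gur-Ari et al. (2018) observe that gradients concentrate in a small subspace. Li et al. (2021) retrain networks in a principal subspace of the iterates. Cosson et al. (2022) prove guarantees for objectives that are assumed to be approximately low-rank. For quadratics, fast decay of the singular values follows from Beckermann & Townsend (2017). We know of no earlier matching bounds on the loss in an SVD subspace of updates for general smooth convex objectives.

**Extrapolation.** Scieur et al. (2016) and Barré et al. (2020) analyze combinations of past iterates through Chebyshev problems. Luner & Grimmer (2024) study the limits of averaging and simple extrapolation. Kuruzov et al. (2026) ask which memories allow subspace minimization to accelerate as new gradients arrive. In our problem the subspace is fixed and is selected by a truncated SVD.

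**Borrowed tools.** Lemma C.2.2 is a standard type of estimate for proper orthogonal decomposition with difference quotients (Kunisch & Volkwein, 2001). Building a function from prescribed gradients follows the interpolation viewpoint of Taylor et al. (2017). The quadratic result combines the worst-case spectrum of Greenbaum (1979), the sign structure of oscillation matrices (Gantmacher & Krein, 2002), and a comparison argument for Descartes systems (Borwein & Erdélyi, 1995).

## B OVERVIEW OF THE RESULTS

Table 1: Worst-case gap, up to absolute constants, in the setting of Section C.1. Subspace training starts from round $Z$.

| Objective | Columns of the SVD | Start | Gap |
|---|---|---|---|
| Convex | Rounds $[0,n)$ | $Z=0$ | $1/n+R^{-3/2}$ |
| Convex | Rounds $[a,n)$ | $a\le Z\le n$ | $1/\min\{n,\ Z+R\sqrt{a+R}\}$ |
| Convex | Best weights fixed in advance | $Z=0$ | $1/n+(\log(eR)/R)^2$ |
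| Quadratic | Best weights, even data-dependent | $Z=n\ge R$ | $1/(nR)$ |

The exponent $3/2$ comes from two competing effects. A convex valley that takes $T$ rounds to descend can bend sideways by $T^{-1/2}$. Missing the bend costs about $1/T$ in loss, yet the sideways updates have squared singular value only about $T^{-2}$. Meanwhile, $R$ coordinates that converge early can create $R$ squared singular values of order at least $R^{-3}$. The SVD prefers these coordinates to the bend once $T$ exceeds a constant times $R^{3/2}$.

## C LIMITS OF SUBSPACE TRAINING

### C.1 NOTATION

Let $F=\frac1N\sum_kF_k$ be convex and $L$-smooth. Let $\mathbf w^*$ be the minimizer nearest to $\mathbf w_0$, and put $r=\|\mathbf w_0-\mathbf w^*\|>0$. All clients take one exact local step with $\eta=1/(2L)$, the value of the FLSS step-size bound $1/(L(\tau+1))$ at $\tau=1$. The function $f=\eta F$ is $\frac12$-smooth, and the uncompressed global updates are
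$$\mathbf g_t=\mathbf w_{t+1}-\mathbf w_t=-\nabla f(\mathbf w_t).$$
We write $f_t=f(\mathbf w_t)$. Time intervals consist of integers.

Given weights $\omega_0,\dots,\omega_{n-1}\ge0$, let $\mathbf G_\omega$ have columns $\sqrt{\omega_t}\,\mathbf g_t$. We set $\omega_t=0$ for $t\ge n$. The singular values of $\mathbf G_\omega$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros.

A *principal subspace of rank $R$* is the span $\mathcal P$ of the first $\min\{R,\operatorname{rank}\mathbf G_\omega\}$ left singular vectors. All results hold for every way of breaking ties. Weights can express subsampling and exponential forgetting. The *plain SVD on $[a,n)$* has weight one on that interval and zero elsewhere.

For a starting round $Z$, define
$$\operatorname{gap}(\mathcal P,Z)=\inf_{\mathbf w\in\mathbf w_Z+\mathcal P}\frac{F(\mathbf w)-F^*}{Lr^2}=\inf_{\mathbf w\in\mathbf w_Z+\mathcal P}\frac{2(f(\mathbf w)-f^*)}{r^2}.$$
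Projected rounds perform gradient descent on $\mathbf w_Z+\mathcal P$, so their normalized loss tends to this value. No method whose updates stay in $\mathcal P$ can do better. Throughout, $R,n\ge1$, and all unspecified constants are absolute.

### C.2 KEY LEMMAS

**Lemma C.2.1** *The norms $\|\mathbf g_t\|$ are nonincreasing. We have $f_t-f^*\le r^2/(2t)$ for $t\ge1$, and $\sum_t t\|\mathbf g_t\|^2\le r^2$. For $t<s$,*
$$\sum_{j=t}^{s-1}\|\mathbf g_j-\mathbf g_t\|^2\le2(s-t-1)\big(\|\mathbf g_t\|^2-\|\mathbf g_s\|^2\big).\tag{1}$$
*For any times $t_0\le t_1\le\cdots$,*
$$\sum_k t_k^2\big(\|\mathbf g_{t_k}\|^2-\|\mathbf g_{t_{k+1}}\|^2\big)\le2r^2.\tag{2}$$

*Proof.* See Section C.6.

**Lemma C.2.2** *Let $Z\le t$, and suppose that $\omega_j>0$ on $[Z,t)$. Every principal subspace of rank $R$ satisfies*
$$\inf_{\mathbf w_Z+\mathcal P}f-f^*\le2(f_t-f^*)+\frac{\sigma_{R+1}^2}{2}\sum_{j=Z}^{t-1}\frac1{\omega_j}.$$

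*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal P$, and put $\mathbf x=(I-\Pi)(\mathbf w_t-\mathbf w_Z)$. Since $\|(I-\Pi)\mathbf G_\omega\|_{\rm op}=\sigma_{R+1}$, we have $\|\mathbf x\|^2\le\sigma_{R+1}^2\sum_{j=Z}^{t-1}1/\omega_j$. The point $\mathbf w_t-\mathbf x$ lies in $\mathbf w_Z+\mathcal P$. By smoothness,
$$f(\mathbf w_t-\mathbf x)\le f_t+\|\mathbf g_t\|\|\mathbf x\|+\tfrac14\|\mathbf x\|^2\le f_t+\|\mathbf g_t\|^2+\tfrac12\|\mathbf x\|^2,$$
and $\|\mathbf g_t\|^2\le f_t-f^*$. ∎

The next two lemmas build the hard instances. We call the first coordinate $y$ and the last coordinate $u$.

**Lemma C.2.3** *Let $T\ge4$ be an integer. For $0\le t\le2T$, let $\mathbf v_t=(y_t,\ y_t\boldsymbol\zeta_t,\ b_t)\in\mathbb R\times\mathbb R^d\times\mathbb R$ satisfy the following conditions.*

1. *$y_{2T}=1/T$ and $3/4\le y_t/y_{t-1}\le1-1/T$.*
2. *$0\le\frac23\boldsymbol\zeta_{t-1}\le\boldsymbol\zeta_t\le\boldsymbol\zeta_{t-1}$ coordinatewise.*
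3. *For some $b\le1/(6T)$, all $|b_t|\le b$, and $y_{t-1}-y_t\ge24Tb^2$ whenever $b_t\ne b_{t-1}$. Also $b_t=0$ for $t\ge T$.*

*Put $\delta=\sum_tb_t$ and $B=\sum_t|b_t|$, and assume $\delta>0$. Then there is a $\frac12$-smooth, $\frac1{6T}$-strongly convex $f$ whose updates from $\mathbf w_0=0$ are $\mathbf g_t=\mathbf v_t$ for $t\le2T$ and $\mathbf g_t=2^{2T-t}\mathbf v_{2T}$ afterwards. On the hyperplane $\{u=0\}$,*
$$f-f^*\ge\frac14\min\Big\{\delta^2,\ \frac{\delta}{BT}\Big\}.\tag{3}$$

*Proof.* See Section C.7.

**Lemma C.2.4** *In Lemma C.2.3, suppose that $\boldsymbol\zeta_t$ is constant on $\{t:b_t\ne0\}$ and that $\sum_t\omega_ty_tb_t=0$. Put $E=\sum_t\omega_tb_t^2$. Every principal subspace of rank at most $R$ lies in $\{u=0\}$ in each of the following cases.*

*(a) $E=0$.*

*(b) The coordinates of $\boldsymbol\zeta_t$ are indexed by $0,\dots,R$. There are disjoint intervals $I_1,\dots,I_R\subset[0,2T]$, numbers $\alpha_0\ge\dots\ge\alpha_R>0$, and $\iota\in[0,\frac23]$ such that, for $t\in I_j$,*
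$$\zeta_t^i=\begin{cases}T\alpha_i,&j\le i,\\ \iota T\alpha_i,&j>i.\end{cases}$$
*Moreover,*
$$E<\frac1{36}\min_{1\le j\le R}\alpha_j^2\sum_{t\in I_j}\omega_t.\tag{4}$$

*Proof.* The last row of $\mathbf G_\omega$ is orthogonal to all other rows. Hence the $u$-axis is an eigendirection of $\mathbf G_\omega\mathbf G_\omega^\top$ with eigenvalue $E$. This proves (a).

For (b), keep only the $\boldsymbol\zeta$-rows and the columns in $\bigcup_jI_j$. For $1\le i\le R$, form row $i$ minus $\alpha_i/\alpha_{i-1}$ times row $i-1$. This linear operation has norm at most $2$. The $i$-th resulting row is supported on $I_i$, where it equals
$$(1-\iota)Ty_t\alpha_i\sqrt{\omega_t}\ge\alpha_i\sqrt{\omega_t}/3.$$
These $R$ rows have disjoint supports, so (4) gives $\sigma_R^2>E$. Eigenvectors with eigenvalue larger than $E$ are orthogonal to the $u$-axis. ∎

### C.3 THEOREMS

The suprema below range over all dimensions, objectives and initial points of Section C.1. Every lower bound is witnessed by identical strongly convex clients in dimension at most $R+3$.

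**Theorem C.3.1** *Let $0\le a\le Z\le n$ with $a<n$. For the plain SVD on $[a,n)$,*
$$\sup\operatorname{gap}(\mathcal P,Z)=\Theta(1/T_*),\qquad T_*=\min\big\{n,\ Z+R\sqrt{a+R}\big\}.$$
*The lower bound holds with condition number $O(T_*)$.*

*Proof.* See Section C.8.

**Theorem C.3.2** *Among deterministic weights chosen before the objective,*
$$\inf_\omega\ \sup\ \operatorname{gap}(\mathcal P,0)=\Theta\Big(\frac1n+\frac{\log^2(eR)}{R^2}\Big).$$
*This order is attained by $\omega_t=t+1$ for $t<\min\{n,R^2\}$ and $\omega_t=0$ otherwise.*

*Proof.* See Section C.9.

**Theorem C.3.3** *Let $Z=n\ge R$, and define*
$$m(n,R)=\min_{\deg q\le R,\ q(1)=1}\ \max_{1/2\le z\le1}\ (1-z)z^{2(n-R)}q(z)^2 .$$

*(a) On every quadratic objective, the span of the last $R$ updates has gap at most $m(n,R)$.*

*(b) There is a single quadratic in dimension $R+1$ on which every principal subspace of rank $R$, for every choice of weights, has gap at least $m(n,R)$.*

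*(c) $\dfrac1{3600\,nR}\le m(n,R)\le\dfrac1{nR}$.*

*Proof.* See Section C.10.

### C.4 COROLLARIES

**Corollary C.4.1** *Training from $\mathbf w_0$ in the plain SVD subspace on $[0,n)$ retains the worst-case guarantee $O(1/n)$ if and only if $R=\Omega(n^{2/3})$. With the best weights fixed in advance, the condition is $R=\Omega(\sqrt n\log n)$.*

*Proof.* Compare the two terms in Theorem C.3.1 with $a=Z=0$, and the two terms in Theorem C.3.2. ∎

**Corollary C.4.2** *Use the plain SVD on $[0,n)$. Let $\rho_R=\sum_{i>R}\sigma_i^2/\sum_i\sigma_i^2$, and let*
$$\chi=\frac{\inf_{\mathbf w_0+\mathcal P}F-F^*}{F(\mathbf w_0)-F^*}$$
*be the fraction of the initial gap that remains.*

*(a) If $F$ is $L/\kappa$-strongly convex, then $\chi\le2e^{-t/(2\kappa)}+t\rho_R$ for every integer $0\le t\le n$.*

*(b) For $n\ge\kappa\ge400$, there is such an $F$ on $\mathbb R^2$ with $\rho_1\le2/\kappa$ and, at rank one, $\chi\ge c$ for an absolute $c>0$.*

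*Proof.* See Section C.11.

### C.5 DISCUSSION ON ASSUMPTION 3.4.4 OF FLSS

Under Assumption 3.4.4, the spectral tail enters the FLSS convergence bound only through a factor $1+\rho_R$. That bound tends to zero with a decaying learning rate.

Corollary C.4.2 shows that the assumption cannot be deduced from a small spectral tail. A subspace can capture all but a $2/\kappa$ fraction of the update energy and still leave a constant fraction of the initial gap, however long training continues in it. The scale $1/\kappa$ is the right one: if $\kappa\rho_R\to0$ and $n/\kappa\to\infty$, part (a) gives $\chi\to0$.

### C.6 PROOF OF LEMMA C.2.1

Since $f$ is convex and, in particular, $1$-smooth,
$$f_j-f_{j+1}\ge\langle\mathbf g_{j+1},\mathbf g_j\rangle+\tfrac12\|\mathbf g_j-\mathbf g_{j+1}\|^2=\tfrac12\big(\|\mathbf g_j\|^2+\|\mathbf g_{j+1}\|^2\big).\tag{5}$$
Convexity also gives $f_t-f_s\le\sum_{j=t}^{s-1}\langle\mathbf g_t,\mathbf g_j\rangle$. Combining these inequalities,
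$$\sum_{j=t}^{s-1}\|\mathbf g_j-\mathbf g_t\|^2\le\sum_{j=t}^{s-1}\big(\|\mathbf g_t\|^2-\|\mathbf g_{j+1}\|^2\big).$$
The case $s=t+1$ shows that the norms are nonincreasing, and (1) is trivial in that case. For $s\ge t+2$, inequality (1) follows from monotonicity and $s-t\le2(s-t-1)$.

Next, convexity and (5) give
$$f_{t+1}-f^*\le\tfrac12\big(\|\mathbf w_t-\mathbf w^*\|^2-\|\mathbf w_{t+1}-\mathbf w^*\|^2\big).$$
Thus $\sum_{t\ge1}(f_t-f^*)\le r^2/2$, which implies $f_t-f^*\le r^2/(2t)$. By (5), $f_t-f^*\ge\frac12\sum_{j\ge t}\|\mathbf g_j\|^2$. Summing over $t\ge1$ gives $\sum_jj\|\mathbf g_j\|^2\le r^2$. Finally, the left side of (2) is at most
$$\sum_jj^2\big(\|\mathbf g_j\|^2-\|\mathbf g_{j+1}\|^2\big)\le\sum_{j\ge1}(2j-1)\|\mathbf g_j\|^2\le2r^2.\qquad∎$$

### C.7 PROOF OF LEMMA C.2.3

We construct $f$ as a Moreau envelope. Put
$$\mathbf w_t=\sum_{j<t}\mathbf v_j,\qquad\mathbf p_t=\mathbf w_t+2\mathbf v_t,\qquad\mathbf q_t=\mathbf p_t-\mathbf p_{t-1}=2\mathbf v_t-\mathbf v_{t-1},\qquad\mu_0=\frac1{4T}.$$
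In every coordinate except $u$, conditions 1 and 2 give $0\le\mathbf q_t\le\mathbf v_t$ and $\mathbf v_{t-1}-\mathbf v_t\ge\mathbf q_t/T$. We also have $q_t^y\ge1/(2T)\ge3b\ge|q_t^u|$.

**A pairwise inequality.** For all $1\le i,j\le2T$, we claim that
$$\langle\mathbf v_{i-1}-\mathbf v_i,\mathbf q_j\rangle\ge\mu_0\langle\mathbf q_i,\mathbf q_j\rangle.\tag{6}$$
This holds separately in each middle coordinate. Split the term $(y_{i-1}-y_i)q_j^y$ into two halves. The first half is at least
$$\frac{q_i^yq_j^y}{2T}\ge\mu_0\big(q_i^yq_j^y+q_i^uq_j^u\big).$$
The second half is nonnegative. If $b_i\ne b_{i-1}$, it is at least $6b^2\ge|(b_{i-1}-b_i)q_j^u|$. This proves (6).

**Function values.** Define $h_t=\frac12\sum_{j=t+1}^{2T}\langle\mathbf v_{j-1}+\mathbf v_j,\mathbf q_j\rangle$. For $s>t$,
$$h_s-h_t+\langle\mathbf v_t,\mathbf p_s-\mathbf p_t\rangle=\sum_{t<i<j\le s}\langle\mathbf v_{i-1}-\mathbf v_i,\mathbf q_j\rangle+\frac12\sum_{t<j\le s}\langle\mathbf v_{j-1}-\mathbf v_j,\mathbf q_j\rangle.$$
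For $s<t$, the same identity holds with the sums taken over $s<j<i\le t$ and $s<j\le t$. In both cases, (6) yields
$$h_s\ge Q_t(\mathbf p_s),\qquad Q_t(\mathbf x):=h_t-\langle\mathbf v_t,\mathbf x-\mathbf p_t\rangle+\frac{\mu_0}2\|\mathbf x-\mathbf p_t\|^2.\tag{7}$$

**A penalty for missing the bend.** Let $\gamma=\min\{\delta/2,\ 1/(2BT)\}$, and define
$$Q_*(\mathbf x)=\gamma\max\{\delta-x^u,0\}+\frac{\mu_0}2\|\mathbf x-\mathbf p_{2T}\|^2.$$
Taking $t=2T$ in (7) and using $b_{2T}=0$ gives
$$h_s-\frac{\mu_0}2\|\mathbf p_s-\mathbf p_{2T}\|^2\ge\sum_{j>s}\langle\mathbf v_{2T},\mathbf q_j\rangle\ge\frac{2T-s}{2T^2}.$$
The quantity $\delta-p_s^u=\sum_{j>s}b_j-b_s$ is at most $B$, and it vanishes for $s\ge T$. Hence $Q_*(\mathbf p_s)\le h_s$ for every $s$.

**The objective.** Let $h=\max\{Q_*,Q_0,\dots,Q_{2T}\}$. This function is nonnegative and $\mu_0$-strongly convex. It satisfies $h(\mathbf p_t)=h_t$ and $-\mathbf v_t\in\partial h(\mathbf p_t)$. Since $h(\mathbf p_{2T})=0$, the set $\partial h(\mathbf p_{2T})$ contains the whole segment from $0$ to $-\mathbf v_{2T}$. Define
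$$f(\mathbf w)=\min_{\mathbf x}\Big\{h(\mathbf x)+\tfrac14\|\mathbf w-\mathbf x\|^2\Big\}.$$
Then $f^*=0$, and $f$ is $\frac12$-smooth and strongly convex with modulus $\mu_0/(1+2\mu_0)\ge1/(6T)$. Whenever $-\mathbf v\in\partial h(\mathbf p)$, we have $\nabla f(\mathbf p-2\mathbf v)=-\mathbf v$. This gives the stated updates, including the geometric tail.

If $w^u=0$, then
$$f(\mathbf w)\ge\min_{\xi\in\mathbb R}\{\gamma(\delta-\xi)+\xi^2/4\}=\gamma\delta-\gamma^2\ge\gamma\delta/2,$$
which is (3). ∎

### C.8 PROOF OF THEOREM C.3.1

Write $A=a+R$.

#### C.8.1 UPPER BOUND

Put $K=\lceil R/3\rceil$ and $A'=a+K$. For $0\le j\le K-1$, let $t_j=\lceil A'K/(K-j)\rceil$. We approximate the columns of the update matrix as follows:

- Keep the $K$ columns in $[a,A')$.
- Replace each column in $[t_j,t_{j+1})$ by $\mathbf g_{t_j}$, for $0\le j\le K-2$.
- Replace the columns from $A'K$ onwards by zero.

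The approximation has rank at most $2K-1$. The block lengths satisfy
$$t_{j+1}-t_j-1\le\frac{A'K}{(K-j)(K-j-1)}\le\frac{2t_j^2}{A'K}.$$
By (1) and (2), the blocks contribute at most $8r^2/(A'K)$ to the squared Frobenius error. The zeroed columns contribute at most $r^2/(A'K)$. The Eckart–Young theorem therefore gives $K\sigma_{3K-1}^2\le9r^2/(A'K)$. Since $3K-1\le R+1$,
$$\sigma_{R+1}^2\le\frac{243\,r^2}{R^2A}.\tag{8}$$

Apply Lemma C.2.2 with $t=\min\{n,\max\{Z,\lceil R\sqrt A\rceil\}\}\ge T_*/2$. Its first term is at most $r^2/t$. Its second term vanishes if $t=Z$. Otherwise $t\le2R\sqrt A$, and (8) bounds the second term by $O(r^2/t)$.

#### C.8.2 A TWO-DIMENSIONAL VALLEY

Let $T\ge100$ be divisible by $4$. Set $y_{2T}=1/T$. Let $y_t/y_{t-1}=3/4$ for $t\in\{T/2,\,3T/4,\,T\}$, and $y_t/y_{t-1}=1-1/T$ otherwise. Then $1/T\le y_t\le38/T$.

Put $b=T^{-3/2}$ and
$$b_t=\begin{cases}-\vartheta b,&t\in[T/2,3T/4),\\ b,&t\in[3T/4,T),\\0,&\text{otherwise},\end{cases}\qquad\vartheta=\frac{\sum_{t\in[3T/4,T)}y_t}{\sum_{t\in[T/2,3T/4)}y_t}\le\frac34.$$
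At each change of $b_t$, we have $y_{t-1}-y_t\ge1/(3T)\ge24Tb^2$. So conditions 1 and 3 of Lemma C.2.3 hold. Moreover,
$$\sum_ty_tb_t=0,\qquad\sum_tb_t^2\le\frac1{2T^2},\qquad\delta\ge\frac1{16\sqrt T},\qquad B\le\frac1{2\sqrt T}.$$
For every admissible $\boldsymbol\zeta$, inequality (3) now gives
$$f-f^*\ge\frac1{1024\,T}\quad\text{on }\{u=0\}.\tag{9}$$
The $y$- and $u$-coordinates of $\mathbf w^*=\sum_t\mathbf g_t$ are $O(1)$.

Take $T=100n$ and $d=0$. The first $n$ updates then lie in $\{u=0\}$. Hence
$$\sup\operatorname{gap}(\mathcal P,Z)\ge c/n\quad\text{for all weights and all }Z\le n,\tag{10}$$
with condition number $O(n)$.

#### C.8.3 LOWER BOUND

Let $T=100\lceil Z+R\sqrt A\rceil$, so that $A\le T/100$. If $n<T$, then $n\le200T_*$, and (10) suffices. Assume $n\ge T$. We add $R+1$ coordinates to the valley with this value of $T$.

Put $\ell=\lceil A/R\rceil$ and $\alpha=1/(A\sqrt R)$. For $1\le j\le R$, let $I_j=[a+(j-1)\ell,\ a+j\ell)$. These intervals lie in $[a,2A)$. For $0\le i\le R$, define
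$$\zeta_t^i=\begin{cases}T\alpha,&t<a+i\ell,\\ \frac23T\alpha,&a+i\ell\le t\le2A,\\ \max\{\frac23\zeta_{t-1}^i,\ A\alpha\},&t>2A.\end{cases}$$
Condition 2 holds. The vector $\boldsymbol\zeta_t$ is constant from time $2A+\lceil\log_{3/2}(T/A)\rceil\le T/2$ onwards. The support of $b_t$ lies in $[a,n)$, so $\sum_t\omega_ty_tb_t=0$.

Lemma C.2.4(b) applies with $\alpha_i=\alpha$ and $\iota=2/3$, because
$$E\le\frac1{2T^2}<\frac1{36R^2A}\le\frac{\alpha^2\ell}{36}.$$
Since $Z\le T/2$, it follows that $\mathbf w_Z+\mathcal P\subset\{u=0\}$.

Each added coordinate of $\mathbf w^*$ is $O(A\alpha)=O(R^{-1/2})$, so $r=O(1)$. By (9), the gap is $\Omega(1/T)$. Finally, $T\le200T_*$ and the condition number is at most $3T$. ∎

### C.9 PROOF OF THEOREM C.3.2

#### C.9.1 UPPER BOUND

The gap is at most $1/2$, so we may assume that $R$ exceeds an absolute constant. Put $n'=\min\{n,R^2\}$ and $K=\lceil R/2\rceil$. Define $\varepsilon$ by $(1+\varepsilon)^{K-1}=R^2$. Then $\varepsilon=O(\log R/R)$ and $\varepsilon\le1$.

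Let $t_0=0$ and $t_k=\lceil(1+\varepsilon)^{k-1}\rceil$ for $1\le k\le K$. On each nonempty block $[t_k,t_{k+1})$, replace $\sqrt{\omega_t}\,\mathbf g_t$ by $\sqrt{\omega_t}\,\mathbf g_{t_k}$. The resulting matrix has rank at most $K$.

The first block has no error. On the others, $\omega_t\le3t_k$ and $t_{k+1}-t_k-1\le\varepsilon t_k$. By (1) and (2), the squared Frobenius error is at most $12\varepsilon r^2$. Therefore
$$\sigma_{R+1}^2\le\sigma_{2K}^2\le\frac{12\varepsilon r^2}K=O\Big(\frac{r^2\log R}{R^2}\Big).$$
Also $\sum_{j<n'}1/\omega_j\le1+2\log R$. Lemma C.2.2 with $t=n'$ gives the upper bound.

#### C.9.2 LOWER BOUND

Fix any weights. The term $1/n$ is given by (10). For the other term we may assume that $R$ exceeds an absolute constant, because Lemma C.2.4 also covers all smaller ranks. We will place the bend where the weights are small and the competing coordinates where they are large.

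**Choosing the blocks.** Put $T=\lceil R^{3/2}\rceil$ and $\varepsilon=\log R/(200R)$. Consider the $8R$ blocks
$$\big[t_i,\ t_i+\lceil\varepsilon t_i\rceil\big),\qquad t_i=\big\lceil R^{5/4}(1+4\varepsilon)^i\big\rceil,\qquad1\le i\le8R.$$
Their lengths are nondecreasing. For large $R$ they end before $T/2$, since $(1+4\varepsilon)^{8R}\le R^{0.16}$, and consecutive blocks are separated by at least $R^{1/4}$ rounds.

For a block $I$, let $\beta(I)=|I|^{-2}\sum_{t\in I}\omega_t$. Split the blocks into the first $4R$ and the last $4R$. In each half, take the $2R$-th smallest value of $\beta(I)$, and let $\beta$ be the smaller of these two numbers. One half then contains blocks $J_1<\dots<J_{2R}$ with $\beta(J_k)\le\beta$. The other half contains blocks $I_1<\dots<I_R$ with $\beta(I_j)\ge\beta$.

**The coordinates $\boldsymbol\zeta$.** Put $\iota=1/R$, $\alpha_i=\varepsilon/(\sqrt R\,|I_i|)$ for $1\le i\le R$, and $\alpha_0=\alpha_1$. Let $\zeta^0_t=\iota T\alpha_0$ for all $t$. For $i\ge1$, let $\zeta_t^i=T\alpha_i$ up to the last round of $I_i$, and afterwards let
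$$\zeta_t^i=\max\{\tfrac23\zeta_{t-1}^i,\ \iota T\alpha_i\}.$$
Each decay takes $O(\log R)$ rounds, so it finishes before the next block starts. Thus $\boldsymbol\zeta_t$ has the pattern required in Lemma C.2.4(b). It is constant on $\bigcup_kJ_k$, because those blocks lie in the other half.

**The coordinate $y$.** Set $y_{2T}=1/T$. Let $y_t/y_{t-1}=1-1/R$ at the first round of each $J_k$ and at the first round after it. Elsewhere let the ratio be $1-1/T$.

We also consider a second version of $y$, in which the ratio is $3/4$ at one further round between $J_R$ and $J_{R+1}$. In both versions $y_t=O(1/T)$.

Let $d_k=|J_k|^{-1}\sum_{t\in J_k}\omega_ty_t$. For $1\le k\le R$, call the pair $(J_k,J_{R+k})$ *good* if
$$\min\{d_k,d_{R+k}\}\le0.9\max\{d_k,d_{R+k}\}.$$
Passing to the second version multiplies $d_k$ by $\frac43(1-\frac1T)>0.9^{-2}$ and leaves $d_{R+k}$ unchanged. So every pair is good in at least one version. Fix a version with at least $R/2$ good pairs.

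**The coordinate $u$.** Put $\theta=\varepsilon/(9R)$. We take $b_t$ constant on each block of a good pair and zero elsewhere. In a good pair with values $d\le d'$, give $b_t$ the sum $\theta$ on the block with value $d$, and the sum $-\theta d/d'$ on the other block. Here $0/0$ is read as $0$. Then
$$\sum_t\omega_ty_tb_t=0,\qquad\delta\ge\frac R2\cdot\frac\theta{10}=\frac\varepsilon{180},\qquad B\le\varepsilon,\qquad E\le2R\theta^2\beta=\frac{2\varepsilon^2\beta}{81R}.$$
Every block has length at least $\varepsilon R^{5/4}$, so $|b_t|\le b:=R^{-9/4}$. For large $R$, we have $b\le1/(6T)$, and at each change of $b_t$,
$$y_{t-1}-y_t\ge\frac1{RT}\ge24Tb^2.$$
Hence Lemma C.2.3 applies.

**Conclusion.** If $\beta=0$, then $E=0$. If $\beta>0$, then (4) holds, because $\alpha_j^2\sum_{t\in I_j}\omega_t\ge\varepsilon^2\beta/R$ and $2/81<1/36$. In both cases, Lemma C.2.4 gives $\mathcal P\subset\{u=0\}$.

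It remains to bound $r$. If $I_i$ starts at round $s\ge R^{5/4}$, then $\alpha_i\le1/(s\sqrt R)$. The corresponding coordinate of $\mathbf w^*$ is therefore $O(\alpha_i(s+T/R))=O(R^{-1/2})$. The same bound holds for the coordinate indexed by $0$. The $y$- and $u$-coordinates are $O(1)$, so $r=O(1)$.

By (3), the gap is $\Omega(\min\{\varepsilon^2,1/T\})=\Omega(\log^2R/R^2)$. ∎

### C.10 PROOF OF THEOREM C.3.3

Write $f(\mathbf w)-f^*=\frac12\|\mathbf w-\mathbf w^*\|_H^2$, where $\|\mathbf x\|_H^2=\mathbf x^\top H\mathbf x$ and $0\preceq H\preceq\frac12I$. Put $M=I-H$ and $\mathbf e=\mathbf w_0-\mathbf w^*$, normalized so that $\|\mathbf e\|=1$. Then $\mathbf g_t=-HM^t\mathbf e$.

#### C.10.1 PART (a) AND THE HARD INSTANCE

The errors reachable from $\mathbf w_n$ using the last $R$ updates are exactly $M^{n-R}q(M)\mathbf e$, with $\deg q\le R$ and $q(1)=1$. This proves (a).

Write $m=m(n,R)>0$, and let $q_*$ attain it. The feasible polynomials form an affine space of dimension $R$. By the optimality condition for a maximum of convex functions and Carathéodory's theorem, there are at most $R+1$ maximizing points $z_i\in[\frac12,1)$ and probabilities $\pi_i>0$ such that $q_*$ minimizes
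$$\sum_i\pi_i(1-z_i)z_i^{2(n-R)}q(z_i)^2 .$$
There must be exactly $R+1$ points, since otherwise some feasible $q$ would vanish at all of them.

Order the points as $z_0>\dots>z_R$. Take $M=\operatorname{diag}(z_i)$ and $e_i=\sqrt{\pi_i}$. On this instance, the last $R$ updates have gap exactly $m$.

#### C.10.2 PART (b)

The hyperplane with normal $\boldsymbol\nu$ has gap $\langle\boldsymbol\nu,M^n\mathbf e\rangle^2/\|\boldsymbol\nu\|_{H^{-1}}^2$. It therefore suffices to show that $\mathcal P$ is orthogonal to a nonzero vector in the convex cone
$$\mathcal C=\big\{\boldsymbol\nu:\ \langle\boldsymbol\nu,M^n\mathbf e\rangle\ge\sqrt m\,\|\boldsymbol\nu\|_{H^{-1}}\big\}.$$
We use Descartes' rule: the number of real zeros of a nonzero sum $t\mapsto\sum_ic_iz_i^t$, counted with multiplicity, is at most the number of sign changes in $(c_i)$.

**Spans of $R$ updates.** Let $S\subset[0,n)$ have $R$ elements. There is a unique sum $\varphi_S(t)=\sum_{i=0}^Rc_i(S)z_i^t$ with $c_0(S)=1$ that vanishes on $S$. By Descartes' rule, $c_i(S)$ has sign $(-1)^i$, and the zeros of $\varphi_S$ are exactly the points of $S$, all simple. In particular, $\varphi_S>0$ on $[n,\infty)$.

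Define $(\boldsymbol\nu_S)_i=c_i(S)/((1-z_i)e_i)$. Then
$$\langle\boldsymbol\nu_S,\mathbf g_t\rangle=-\varphi_S(t),\qquad\langle\boldsymbol\nu_S,M^n\mathbf e\rangle=\sum_{t\ge n}\varphi_S(t)>0.$$
Thus $\boldsymbol\nu_S$ is normal to the span of the updates in $S$. For $S=[n-R,n)$, it lies in $\mathcal C$ by the choice of the instance.

Suppose that $S'$ is obtained from $S$ by replacing $s$ with $s+1\notin S$, where $s+1<n$. The difference $\psi=\varphi_S-\varphi_{S'}$ involves only $z_1,\dots,z_R$. It satisfies $\psi(s+1)=\varphi_S(s+1)\ne0$ and vanishes at the $R-1$ common points. These are therefore its only zeros, they are simple, and its coefficients alternate in sign.

To the right of $s+1$, the functions $\psi$ and $\varphi_S$ have the same zeros, and hence the same signs. So $\psi>0$ on $[n,\infty)$, and its $i$-th coefficient has sign $(-1)^{i-1}$. It follows that
$$\sum_{t\ge n}\varphi_S(t)>\sum_{t\ge n}\varphi_{S'}(t),\qquad|c_i(S)|\le|c_i(S')|\quad\text{for all }i.$$
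Hence $\boldsymbol\nu_{S'}\in\mathcal C$ implies $\boldsymbol\nu_S\in\mathcal C$. Every $S$ can be moved to $[n-R,n)$ by such steps, so every $\boldsymbol\nu_S$ lies in $\mathcal C$.

**Arbitrary weights.** If at most $R$ weights are positive, then $\mathcal P\perp\boldsymbol\nu_S$ for some $S$. Otherwise $X=\mathbf G_\omega\mathbf G_\omega^\top$ is positive definite, because any $R+1$ updates are independent by Descartes' rule. The Cauchy–Binet formula gives
$$\det(X)\,X^{-1}=\sum_{|S|=R}\lambda_S\,\boldsymbol\nu_S\boldsymbol\nu_S^\top,\tag{11}$$
with coefficients $\lambda_S\ge0$ that are not all zero.

Conjugating this matrix by $\operatorname{diag}((-1)^i)$ makes all its entries positive. By Perron's theorem, its top eigenvalue is simple and has an eigenvector $\boldsymbol\nu$ with signs $(-1)^i$. This is the bottom eigenvector of $X$, so $\mathcal P=\boldsymbol\nu^\perp$.

All products $\langle\boldsymbol\nu_S,\boldsymbol\nu\rangle$ are positive. Applying (11) to $\boldsymbol\nu$ thus expresses $\boldsymbol\nu$ as a nonnegative combination of the $\boldsymbol\nu_S$. Therefore $\boldsymbol\nu\in\mathcal C$.

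#### C.10.3 PART (c)

Put $x=1-z$. For the upper bound, let $\Delta=\min\{1,3R/(n-R)\}\le4R/n$, with $\Delta=1$ if $n=R$. Using the Chebyshev polynomial $\mathsf T_{2R+1}$, take
$$q=\frac{(-1)^R\,\mathsf T_{2R+1}(\sqrt{x/\Delta})}{(2R+1)\sqrt{x/\Delta}}.$$
For $x\le\Delta$, the Chebyshev factor has absolute value at most one. For $x>\Delta$, its square is at most $(4x/\Delta)^{2R+1}\le e^{6Rx/\Delta}$, while $z^{2(n-R)}\le e^{-6Rx/\Delta}$. Hence $m\le\Delta/(2R+1)^2\le1/(nR)$.

For the lower bound, work on $0\le x\le R/(2n)$, where $(1-x)^{n-R}\ge e^{-R}$. Let $V$ be the Taylor polynomial of $(1-x)^{n-R}$ of degree at most $6R$. Its error on this interval is at most
$$\sum_{i>6R}\frac{(R/2)^i}{i!}\le4^{-6R}.$$
Thus $|V(x)|\le2(1-x)^{n-R}$.

The polynomial $xV(x)^2q_*(1-x)^2$ has degree at most $15R$ and derivative $1$ at zero. Its absolute value on the interval is at most $4m$. Markov's inequality states that $\|p'\|_\infty\le2(\deg p)^2\|p\|_\infty/|I|$ on an interval $I$. It gives $1\le3600\,nR\,m$. ∎

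### C.11 PROOF OF COROLLARY C.4.2

For (a), $f$ is $1/(2\kappa)$-strongly convex. Inequality (5) then gives
$$f_t-f^*\le e^{-t/(2\kappa)}(f_0-f^*),\qquad\sigma_{R+1}^2\le\rho_R\sum_t\|\mathbf g_t\|^2\le2\rho_R(f_0-f^*).$$
The claim follows from Lemma C.2.2.

For (b), use the valley of Section C.8.2 with $d=0$ and $T\in[\kappa/4,\kappa/3]$ divisible by $4$. Its condition number is at most $\kappa$. The two rows of its update matrix are orthogonal, with squared norms at least $1/T$ and at most $1/(2T^2)$. Hence $\mathcal P$ is the $y$-axis and $\rho_1\le1/(2T)\le2/\kappa$. By convexity, $f_0-f^*\le\|\mathbf g_0\|r=O(1/T)$. Inequality (9) now gives $\chi\ge c$. ∎

## D FURTHER DISCUSSION

The results limit what a better choice of sampled rounds can achieve. After a warm-up of $Z$ rounds, the SVD of those rounds improves the convex worst case by at most a constant factor. Even if the SVD also sees $n\gg Z$ uncompressed updates, reaching a gap $o(1/Z)$ requires $R\gg Z^{2/3}$. Discarding the warm-up columns lowers this requirement to $R\gg\sqrt Z$. On quadratics the early updates can give a factor of order $R$, but no weighting of them has a better worst case than keeping the last $R$.

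The additional loss in the convex restart bounds is caused by the SVD criterion. The single direction $\mathbf w_n-\mathbf w_0$ already gives a gap of $O(1/n)$. The SVD ranks a direction by the sum of its squared updates, so it can discard one whose updates are tiny but accumulate. This suggests keeping the accumulated displacement in the basis alongside the singular vectors.

Our bounds concern one fixed subspace, computed by an exact SVD of an uncompressed run. They do not bound the total number of rounds of FLSS with repeated full updates and basis refreshes. The upper bounds allow arbitrary heterogeneity but use one exact local step. Matching bounds for several local steps, and for randomized weights in Theorem C.3.2, are not established here.
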